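# A short proof of convergence for Hebbian learning of context-dependent associations of stimuli

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhu, Paschalidis, and Hasselmo proved that a Hebbian algorithm trains a gated neural circuit with at least two hidden neurons to perform a context association task without error. We give a simpler proof of their theorem. In each recurrent class of the Markov chain of weights, we choose a state that is extremal relative to one fixed solution of the task. An argument involving a single input shows that this state makes no errors, and almost sure convergence follows. The same proof allows arbitrary initial weights in $[0,1]$, uniform noise of any strength in $(0,1]$, and independent inputs from any fixed distribution of full support.**

## I. Introduction

The right response to a stimulus often depends on the context in which the stimulus appears. One way for a neural circuit to express such a rule is gating, where the neuron that is currently active selects the synapses that process the next input. Hasselmo and Stern [1] proposed a circuit of this kind, trained by Hebbian plasticity.

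Zhu, Paschalidis, and Hasselmo [2] analyzed a version of this circuit on the context association task of [3]. They showed that the weights converge to a state that always responds correctly [2, Theorem 12]. Theirs is the only earlier proof known to us. It first classifies the states that errors cannot change, showing that each is either error-free or identically zero. It then drives the circuit to such a state with adversarial inputs and, if the weights have been erased, retrains the circuit from zero.

The proof given here needs neither the classification nor the retraining. We fix one solution of the task and mark the synapses it uses. Within a recurrent class, we minimize the total unmarked weight and, subject to that, maximize the total marked weight. At the resulting state, an input on which the circuit could err would already have been learned perfectly. Hence there is no such input.

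We take from [2] the Markov chain formulation, the particular solution that we mark, and the observation that reinforcing an error-free state keeps it error-free, which we prove again. Measuring progress against a fixed solution is a classical device. It appears in the perceptron convergence proof [4] and, in a form closer to ours, in proofs that random matching processes are absorbed at stable matchings [5], [6]. Our contribution is the extremal choice that makes this device work for the circuit. The only result we use without proof is that a finite Markov chain almost surely enters a recurrent class.

Section II describes the task, the circuit, and the algorithm. Section III contains the proof, and Section IV concludes.

## II. Notation and Problem Setup

Vectors are written in bold lowercase and matrices in bold uppercase. The $k$th entry of $\mathbf{w}\in\mathbb{R}^m$ is $w(k)$, its largest entry is $\max\mathbf{w}$, and $\boldsymbol{\delta}_k$ is the $k$th unit vector. The model is that of [2]. Its inputs are encoded as unit vectors, so multiplying an input by a weight matrix selects a column. We work directly with these columns.

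### A. Learning task

An *input* is a pair $(s,c)$ consisting of a stimulus $s\in\{A,B,C,D\}$ and a context $c\in\{1,2,3,4\}$. In contexts 1 and 4, stimuli $A,B$ call for response $X$ and stimuli $C,D$ call for response $Y$. In contexts 2 and 3, the responses are exchanged.

The circuit has $m\ge 2$ hidden neurons, of which neuron $m-1$ signals $X$ and neuron $m$ signals $Y$. Let $y(s,c)$ be the neuron that signals the correct response to $(s,c)$. Set $g(A)=g(B)=1$ and $g(C)=g(D)=2$. All we need to know about the task is that

$$
g(s)=g(\tilde s)\quad\Longrightarrow\quad y(s,c)=y(\tilde s,c)\ \text{ for every } c. \tag{1}
$$

### B. Neural circuit model

The *state* of the circuit is a collection $\mathbf{W}=\{\mathbf{W}_1,\dots,\mathbf{W}_m\}$ of matrices in $[0,1]^{m\times 8}$. Each matrix has one column per stimulus and one per context. Let $\mathbf{u}_s$ be the column of $\mathbf{W}_1$ for stimulus $s$, and let $\mathbf{v}_{i,c}$ be the column of $\mathbf{W}_i$ for context $c$. The remaining columns are never read or changed.

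On input $(s,c)$, two neurons $i$ and $k$ spike in succession:

$$
i=\arg\max_l\,[u_s(l)+\omega_1(l)],\qquad k=\arg\max_l\,[v_{i,c}(l)+\omega_2(l)]. \tag{2}
$$

Here $\boldsymbol{\omega}_1,\boldsymbol{\omega}_2\in[0,U)^m$ are noise vectors, and ties may be resolved in any way. We call $(s,c,i,k)$ a *path*. Its *columns* are $\mathbf{u}_s$ and $\mathbf{v}_{i,c}$, and its *entries* are $u_s(i)$ and $v_{i,c}(k)$. The path is *correct* if $k=y(s,c)$. Otherwise it is *incorrect*, which includes the case where $k$ signals no response.

### C. Learning Algorithm

Fix a stepsize $\alpha\in(0,1)$. Correct paths trigger Long-Term Potentiation (LTP), and incorrect paths trigger Long-Term Depression (LTD).

**Algorithm 1** (Hebbian learning [2]). Repeat the following steps.

1. Draw an input and the noise, and find the path from (2).
2. If the path is correct, add $\alpha$ to its two entries (LTP). If it is incorrect, subtract $\alpha$ from every entry of its two columns (LTD).
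3. Clip all weights to $[0,1]$.

## III. Main Results

We work under the following assumption.

**Assumption 1** *The initial weights are arbitrary fixed numbers in $[0,1]$. Inputs are drawn from a fixed distribution that gives each input positive probability. Noise entries are uniform on $[0,U)$, where $0<U\le 1$. All these draws are independent.*

The setting of [2, Theorem 12] is the case of zero initial weights, uniform inputs, and $U=1$.

A weight that starts at $w_0$ stays in the finite set $(\{0,1,w_0\}+\alpha\mathbb{Z})\cap[0,1]$, and ties in (2) have probability zero. Algorithm 1 therefore defines a finite homogeneous Markov chain. With probability one, such a chain enters a *recurrent class*, that is, a nonempty set of states that cannot be left and whose members are all accessible from one another [7].

**Definition 2** *A column $\mathbf{w}$* admits *neuron $k$ if $w(k)>\max\mathbf{w}-U$. A path $(s,c,i,k)$ is* feasible *at a state if $\mathbf{u}_s$ admits $i$ and $\mathbf{v}_{i,c}$ admits $k$.*

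Noise entries differ by less than $U$, so a neuron that is not admitted cannot spike for any value of the noise. An admitted neuron is the unique maximizer in (2) whenever its noise is close enough to $U$ and all other noise entries are close enough to $0$. Thus only feasible paths can occur, and each of them has positive probability. Since $0<U\le1$, we also have:

$$
\text{a column admits any neuron whose entry is largest, and } \boldsymbol{\delta}_k \text{ admits only } k. \tag{3}
$$

The target states of [2] can now be described in terms of paths.

**Definition 3 ([2])** *A state is* sub-optimal *if all its feasible paths are correct. It is* optimal *if, in addition, the LTP update along each feasible path leaves it unchanged.*

**Lemma 4** *Under Assumption 1, every recurrent class $\mathcal{R}$ contains a sub-optimal state.*

*Proof:* For every input $(s,c)$, *mark* the two entries of the correct path $(s,c,g(s),y(s,c))$. By (1), each column has at most one marked entry. Among the states in $\mathcal{R}$ with the smallest sum of unmarked entries, let $\mathbf{W}$ have the largest sum of marked entries. The update along any feasible path leads to a state in $\mathcal{R}$, so two facts hold at $\mathbf{W}$.

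(a) *In both columns of a feasible incorrect path, all unmarked entries are $0$.* Otherwise, LTD would lower the unmarked sum.

(b) *If the path $(s,c,g(s),y(s,c))$ is feasible, both of its entries are $1$.* Otherwise, LTP would raise the marked sum without changing the unmarked sum.

Suppose that $(s,c,i,k)$ is feasible and incorrect at $\mathbf{W}$, and write $g=g(s)$ and $y=y(s,c)$. By (a) and (3), $\mathbf{u}_s$ admits $g$.

The column $\mathbf{v}_{g,c}$ admits $y$. Indeed, it admits some neuron $l$. If $l\ne y$, then $(s,c,g,l)$ is feasible and incorrect, so by (a) and (3) the column admits $y$ as well.

Now (b) gives $u_s(g)=v_{g,c}(y)=1$. Apply (a) and (3) to the two columns of $(s,c,i,k)$ in turn. First, $\mathbf{u}_s=\boldsymbol{\delta}_g$, which forces $i=g$. Then $\mathbf{v}_{i,c}=\mathbf{v}_{g,c}=\boldsymbol{\delta}_y$, which forces $k=y$. The path is therefore correct, a contradiction. ■

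**Theorem 5** *Let $m\ge2$ and $\alpha\in(0,1)$. Under Assumption 1, with probability one, Algorithm 1 reaches an optimal state after finitely many iterations and stays there.*

*Proof:* It suffices to show that each recurrent class $\mathcal{R}$ consists of a single optimal state. By Lemma 4, $\mathcal{R}$ contains a sub-optimal state $\mathbf{W}$.

At a sub-optimal state, only LTP updates occur. Such an update changes only the entries of admitted neurons and lowers no column maximum, so it makes no new path feasible. Hence every state accessible from $\mathbf{W}$, that is, every state in $\mathcal{R}$, is sub-optimal.

It follows that no transition within $\mathcal{R}$ lowers any weight. Since the states of $\mathcal{R}$ are accessible from one another, they are all equal. Thus $\mathcal{R}=\{\mathbf{W}\}$, every feasible update fixes $\mathbf{W}$, and $\mathbf{W}$ is optimal. ■

**Remark 6** *Theorem 5 contains [2, Theorem 12]. It also gives the extensions to weaker noise and nonzero initial weights that are stated without proof in [2, Remark 13], with the noise taken uniform on $[0,U)$ and the initial weights in $[0,1]$. The marks serve only the analysis, and the limit need not be the marked solution.*

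**Remark 7** *The proof applies verbatim to any finite sets of stimuli and contexts and any rule $y$ with values in $\{1,\dots,m\}$, provided that (1) holds for some map $g$ into $\{1,\dots,m\}$. This condition is also necessary for a sub-optimal state to exist. Given such a state, let $g(s)$ be any neuron admitted by $\mathbf{u}_s$. Then $y(s,c)$ is the only neuron admitted by $\mathbf{v}_{g(s),c}$, which gives (1).*

## IV. Conclusion

The convergence theorem of Zhu, Paschalidis, and Hasselmo follows from one extremal choice in a recurrent class. The argument uses nothing about the task except the existence of a solution. Consequently, under Assumption 1, the algorithm almost surely learns every finite stimulus-context task that the circuit can perform without error. Like the original theorem, the result gives no rate of convergence.
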